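# Local Median Regression Under Cyclical Long Memory With Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local least absolute deviations (LLAD) estimator of a smooth trend when the errors form a symmetric $\alpha$-stable moving average with coefficients $bj^{-\beta}\{\cos(2\pi j\theta+\varphi)+O(j^{-1/\alpha})\}$, where $1<\alpha<2$, $1<\alpha\beta<2$ and $0<\theta<1$. Stable Gegenbauer processes provide examples. The behaviour of the estimator is decided by the arithmetic of $\theta$. For irrational $\theta$ and bandwidths of order $n^{-1/5}$, it attains the rate $n^{-2/5}$ if and only if
$$\sum_{k\ \mathrm{odd}}k^{-2-\alpha}\,\mathrm{dist}(k\theta,\mathbb Z)^{\alpha\beta-2}<\infty ,$$
and the limit is then normal. This condition holds for almost every $\theta$, but fails on a dense $G_\delta$ set whose Hausdorff dimension we compute. We also find the exponent of the stochastic error for every irrational $\theta$. For rational $\theta$ with denominator $q$, the limit is normal if $q$ is even, and symmetric $\alpha\beta$-stable if $q$ is odd and $\cos q\varphi\neq0$.

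**Keywords:** Diophantine approximation, Gegenbauer process, heavy tail, least absolute deviation estimation, long memory, stable distribution.

**Short title.** Median regression under cyclical long memory

## 1 Introduction and Models

Local medians are a standard means of extracting a trend from a heavy tailed time series. Consider the fixed-design model
$$Y_t=m(t/n)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad t=1,\dots,n,\tag{1.1}$$
where the $Z_t$ are independent with $Ee^{iuZ_t}=e^{-|u|^\alpha}$. Peng and Yao (2004) showed that the LLAD estimator with bandwidth $h$ is asymptotically normal at the rate $(nh)^{-1/2}$ when $\sum|c_j|^{\alpha/2}<\infty$. They speak of long memory when this series diverges, and associate it with slower rates and non-normal limits. Their proof of the latter covers $c_j\sim bj^{-\beta}$.

This definition of long memory ignores the signs of the coefficients, and so invites the question of what happens when they oscillate. We assume that
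$$c_j=bj^{-\beta}\{\cos(2\pi j\theta+\varphi)+O(j^{-1/\alpha})\},\qquad 1<\alpha<2,\qquad \gamma\equiv\alpha\beta\in(1,2),\tag{1.2}$$
where $b>0$, $\theta\in(0,1)$ and $\varphi\in\mathbb R$. Unless the cosine vanishes identically, the errors have long memory in the above sense. An example is the Gegenbauer ARMA process
$$\Phi(B)\varepsilon_t=\Theta(B)\{1-2\cos(2\pi\theta)B+B^2\}^{-d}Z_t,\qquad 0<\theta<1/2,\quad 0<d<1-1/\alpha;$$
see Gray, Zhang and Woodward (1989), and Diongue and Ndongo (2016) for stable innovations. Here $B$ is the backshift operator, $\Phi$ has no zero in the closed unit disc, and $\Theta(e^{2\pi i\theta})\ne0$. Darboux's method gives (1.2) with $\beta=1-d$.

We show that the answer depends on how well $\theta$ is approximated by fractions with odd denominators. Informally, one large innovation starts a long oscillation. The LLAD estimator sees the sign of this oscillation, which is a square wave containing every odd harmonic. All these harmonics have the same memory exponent, so any odd $k$ for which $k\theta$ is nearly an integer can disturb the trend estimate.

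Functionals of infinite variance moving averages were treated by Hsing (1999) under short memory, and by Koul and Surgailis (2001), Surgailis (2002) and Honda (2009) under long memory. Liu, Xiong and Xu (2023) and Xiong, Xu and Yu (2025) added general domains of attraction and critical exponents. These long memory limit theorems assume regularly varying coefficients, which excludes (1.2). From this literature we borrow the martingale projections, and Surgailis's idea of isolating the total effect of one innovation.

For Gaussian cyclical long memory, see Arcones (2000), Ould Haye (2002) and Ivanov et al. (2013). Resonances occur there too, but only finitely many Hermite components have long memory, so only finitely many frequencies resonate. The work closest in spirit to ours is Lachièze-Rey (2022). He showed that Diophantine conditions, including a parity restriction, govern the variance of excursion volumes of Gaussian fields with purely atomic spectrum. Our errors are moving averages of independent variables, and our results concern distributions rather than variances. We know of no earlier Diophantine criterion for the central limit theorem for functionals of a linear process.

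## 2 Estimators and Main Results

Fix $x\in(0,1)$. Put $N=nh$, $u_t=(t-nx)/N$ and $K_t=K(u_t)$. The LLAD estimator $\hat m(x)$ is the first component of a minimiser of
$$(u,v)\mapsto\sum_{t=1}^n|Y_t-u-v(t/n-x)|K_t .$$
Its stochastic error is
$$R_n=\hat m(x)-m(x)-\tfrac12h^2\mu_2\,m''(x),\qquad \mu_2=\int u^2K(u)\,du .$$
Let $F$ be the distribution function of $\varepsilon_t$ and $D(y)=I(y>0)-I(y\le0)$. Write $\mathcal F_s=\sigma(Z_t:t\le s)$ and $P_s=E(\cdot|\mathcal F_s)-E(\cdot|\mathcal F_{s-1})$.

Throughout, $k$ and $\nu$ run over the odd positive integers. With $\delta_k=\mathrm{dist}(k\theta,\mathbb Z)$ and $1/0=\infty$, define
$$\mathcal B(\theta)=\sum_kk^{-2-\alpha}\delta_k^{\gamma-2},\qquad V(N)=\sum_kv_k(N),\qquad v_k(N)=k^{-2-\alpha}\min\{(Nk^{-\alpha})^{1/\gamma},\delta_k^{-1}\}^{2-\gamma}.$$
For $N\ge1$ we have $1\le V(N)\le CN^{2/\gamma-1}$, and $V(N)\uparrow V(\infty)=\mathcal B(\theta)$. Put $r_n=\{V(N)/N\}^{1/2}$. We use the following conditions.

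(C1) $m$ is twice continuously differentiable near $x$.

(C2) $K$ is a symmetric Lipschitz probability density on $\mathbb R$ which vanishes outside $[-1,1]$.

(C3) $h=h_n\to0$, $nh\to\infty$ and $nh^5=O\{V(nh)\}$.

The last requirement says that $h^2=O(r_n)$. It always holds if $h=O(n^{-1/5})$.

**Theorem 2.1.** Assume (1.1), (1.2) and (C1) – (C3).

(i) If $\mathcal B(\theta)<\infty$, then $M=\sum_{j\ge0}P_0D(\varepsilon_j)$ converges in $L^2$, $EM^2>0$, and
$$\sqrt{nh}\,R_n\xrightarrow{d}\mathcal N\Big(0,\ \frac{EM^2}{4F'(0)^2}\int K^2\Big).$$

(ii) For every $\theta$, $R_n=O_p(r_n)$. If $\theta$ is irrational and $h_{n+1}=O(h_n)$, then $R_n/r_n$ does not tend to zero in probability. In that case $\sqrt{nh}\,R_n$ is bounded in probability if and only if $\mathcal B(\theta)<\infty$.

(iii) Let $\theta=p/q$ in lowest terms, with $q$ odd and $\cos q\varphi\ne0$. Then
$$(nh)^{1-1/\gamma}R_n\xrightarrow{d}\frac{|c^*|}{2F'(0)}\Big(\frac{C_\alpha}{C_\gamma}\int K^\gamma\Big)^{1/\gamma}L_\gamma ,$$
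where $Ee^{iuL_\gamma}=e^{-|u|^\gamma}$, $C_s=2\pi^{-1}\Gamma(s)\sin(\pi s/2)$, and
$$c^*=\frac1q\int_0^\infty\sum_{j=1}^q\big[2F\{bt^{-\beta}\cos(2\pi j/q+\varphi)\}-1\big]\,dt\ \neq0 .$$

For irrational $\theta$, put
$$\tau(\theta)=\limsup_{k\to\infty,\ k\ \mathrm{odd}}\frac{\log(1/\delta_k)}{\log k},\qquad \tau^*=\frac{2+\alpha}{2-\gamma}>3 .$$

**Corollary 2.2.** (i) $\mathcal B(\theta)$ is finite if $\theta$ is rational with even denominator or if $\tau(\theta)<\tau^*$. It is infinite if $\tau(\theta)>\tau^*$. The set $\{\mathcal B=\infty\}$ is a dense $G_\delta$ in $(0,1)$ of Hausdorff dimension $2(2-\gamma)/(4+\alpha-\gamma)$, and so is Lebesgue null.

(ii) Under the conditions of Theorem 2.1, let $\theta$ be irrational and $h_{n+1}=O(h_n)$. Put
$$\rho=\min\Big\{\frac12,\ 1-\frac{\tau(\theta)-1}{\alpha+\gamma\tau(\theta)}\Big\},$$
with $\rho=1-1/\gamma$ if $\tau(\theta)=\infty$. Then $(nh)^sR_n$ tends to zero in probability for $s<\rho$, and is not bounded in probability for $s>\rho$.

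**Remark.** (i) For almost every frequency, a bandwidth of order $n^{-1/5}$ gives the rate $n^{-2/5}$ and a normal limit, however close $\gamma$ is to 1. A cycle of period 12 behaves in this way. A cycle of period 7 gives a stable limit whenever $\cos7\varphi\neq0$.

(ii) When $\beta<1$, the rate in Theorem 2.1(iii) is slower than that of local least squares, in spite of the infinite variance. Indeed, for $w_t=K_t$ or $u_tK_t$ we have $\sum_s|\sum_jw_{s+j}c_j|^\alpha=O(N)$. This follows from summation by parts for the cosine term in (1.2), and from absolute summability for the remainder. The stochastic error of least squares is therefore $O_p(N^{1/\alpha-1})$, and $\gamma<\alpha$.

(iii) The lower bound in Theorem 2.1(ii) is obtained along a subsequence of sample sizes. For odd $q$ with $\cos q\varphi=0$ we claim only the upper bound. The case $\alpha\le1$ is not treated.

## 3 Proofs

The conditions of Theorem 2.1 are in force, and $N\ge1$. Constants $C$ do not depend on $n$, $k$ or the other running indices. We write $Z$ for a copy of $Z_0$, $\omega=2\pi\theta$, $a_N=Nr_n$ and $\kappa_k(y)=\min(1,y/k)^2$. We shall often use
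$$\kappa_k(y+y')\le2\kappa_k(y)+2\kappa_k(y'),\qquad (y\wedge1)^2\kappa_k(1+y)\le4\kappa_k(y),$$
and, for $X\ge0$,
$$E\kappa_k(X)\le C(s/k)^\alpha\quad\text{if } P(X>y)\le(s/y)^\alpha\text{ for all }y>0.\tag{3.1}$$

We expand the sign into harmonics, as is done for band-pass limiters (Davenport, 1953). Let $G$ be a rotation invariant complex $\alpha$-stable variable whose real part is distributed as $Z$. Define
$$\Psi(y)=ED(y+Z),\qquad f_k(z)=Ee^{ik\arg(z+G)},\qquad e_k=\frac{4(-1)^{(k-1)/2}}{\pi k}.$$
The Fourier series $\sum_ke_k\cos ky$ of $D(\cos y)$ has bounded partial sums. Hence
$$\Psi(\mathrm{Re}\,z)=\sum_ke_k\,\mathrm{Re}f_k(z),\qquad z\in\mathbb C.\tag{3.2}$$
Lemmas 3.1 – 3.5 bound each harmonic uniformly in $k$. Lemmas 3.6 – 3.9 add up the harmonics, and Lemma 3.10 passes to the estimator.

**Lemma 3.1.** Let $\mathcal Ef(z)=\frac{d}{ds}f(sz)|_{s=1}$.

(a) $f_k(e^{iy}z)=e^{iky}f_k(z)$, so $f_k$ is odd. On $[0,\infty)$ it is nondecreasing with values in $[0,1]$. If $y_k\to y>0$ as $k\to\infty$, then $f_k(ky_k)\to\exp(-y^{-\alpha})$.

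(b) $f_k$, $\mathcal Ef_k$ and their partial derivatives of order at most two are bounded by $C\kappa_k(1+|z|)$.

(c) For $k\ge3$, $|f_k(z)|\le C\kappa_k(|z|)$.

**Proof.** The first identity follows from rotation invariance. Write $G=\Xi_T$, where $\Xi$ is a planar Brownian motion and $T$ is an independent positive $\alpha/2$-stable variable. By the skew-product representation (Revuz and Yor, 1999, Section V.2), the argument of $y+\Xi_t$ is, given the modulus process, centred normal with variance $\int_0^t|y+\Xi_s|^{-2}ds$. Scaling gives
$$f_k(y)=E\exp\Big\{-\frac{k^2}2\int_0^{T/y^2}|1+\Xi_s|^{-2}ds\Big\},\qquad y>0,\tag{3.3}$$
which is monotone in $y$. The limit in (a) holds because $k\arg(ky_k+G)\to\mathrm{Im}(G)/y$.

Let $p_G$ be the density of $G$. Since $e^{ik\arg z}$ is homogeneous of degree zero, $f_k$ and $\mathcal Ef_k$ are its convolutions with the radial kernels $p_G$ and $2p_G+\mathcal Ep_G$. All derivatives of these kernels are integrable, because $p_G$ is a Gaussian mixture and $T$ has all negative moments. So the derivatives of $f_k$ and $\mathcal Ef_k$ of any fixed order are bounded uniformly in $k$.

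Let $f$ be a Wirtinger derivative of $f_k$ or $\mathcal Ef_k$ of order at most two. Then $f(e^{iy}z)=e^{ik'y}f(z)$ for an integer $k'$ with $|k'-k|\le2$. Differentiating twice in $y$ gives $k'^2|f(z)|\le C(1+|z|)^2$, and (b) follows. For $k\ge3$ the same identity shows that $f_k$ and its gradient vanish at 0. Thus (c) follows from (b) and Taylor's formula. ∎

Call $\xi=(\xi_j)_{j\ge0}$ an *array* if $P_0\xi_j=\xi_j$ and $\sum_j\|\xi_j\|_2^2<\infty$. A superscript $(s)$ means that each $Z_t$ is replaced by $Z_{t+s}$. Let $w_t$ be either $K_t$ or $u_tK_t$, for $t\in\mathbb Z$, and put
$$S(\xi)=\sum_tw_t\sum_j\xi_j^{(t-j)},\qquad \bar S(\xi)=\sum_sw_s\sum_j\xi_j^{(s)},$$
$$\|\xi\|_*=\|\xi_0\|_2+\sum_{J=1,2,4,\dots}\ \max_{I\subset[J,2J)}\Big(\frac J{|I|}\Big)^{1/2}\Big\|\sum_{j\in I}\xi_j\Big\|_2 ,$$
where $I$ runs over nonempty intervals of integers.

**Lemma 3.2.** If $\|\xi\|_*<\infty$, then $\sum_j\xi_j$ converges in $L^2$ and $\|S(\xi)\|_2+\|\bar S(\xi)\|_2\le C\sqrt N\|\xi\|_*$. For each fixed such $\xi$, $\|S(\xi)-\bar S(\xi)\|_2=o(\sqrt N)$.

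**Proof.** The convergence and the bound for $\bar S$ are immediate. For $S$ it suffices to consider $\xi$ supported in one block $[J,2J)$. Then $S(\xi)$ is the sum over $s$ of the orthogonal variables $\sum_jw_{s+j}\xi_j^{(s)}$, at most $C(N+J)$ of which are nonzero. Each involves an interval of length at most $C(N\wedge J)$ and weights of bounded variation. By summation by parts, its norm is at most $C(1\wedge N/J)^{1/2}\|\xi\|_*$. This gives the bound.

The last assertion holds for finitely supported arrays because $|w_{s+j}-w_s|\le Cj/N$, and these arrays are dense for $\|\cdot\|_*$. ∎

Let $\sigma_j=(\sum_{l<j}|c_l|^\alpha)^{1/\alpha}\uparrow\sigma_\infty$, and let $j_0$ be the first index with $\sigma_{j_0}>0$. For $j\ge j_0$ put $b_j=bj^{-\beta}$ and
$$U_j=\frac{b_jZ_0}{\sigma_j},\qquad W_j=\frac1{\sigma_j}\sum_{l\ge1}b_{j+l}e^{il\omega}Z_{-l},$$
$$\lambda_{k,j}=e^{ik(j\omega+\varphi)}f_k(U_j),\qquad \zeta_{k,j}=e^{ik(j\omega+\varphi)}P_0\{f_k(U_j+W_j)-f_k(U_j)-f_k(W_j)\}.$$
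Set $\lambda_{k,j}=\zeta_{k,j}=0$ for $j<j_0$. Thus $\lambda_k$ describes the effect of $Z_0$ alone, and $\zeta_k$ its interaction with the past. We claim that
$$P_0D(\varepsilon_j)=\xi^0_j+\sum_ke_k\,\mathrm{Re}(\lambda_{k,j}+\zeta_{k,j}),\qquad\text{with }\|\xi^0\|_*<\infty.\tag{3.4}$$
For $j\ge j_0$ the left side is $P_0\{\Psi(y+z)-\Psi(z)\}$, where $y=c_jZ_0/\sigma_j$ and $z=\sum_{l\ge1}c_{j+l}Z_{-l}/\sigma_j$. By (3.2), the sum over $k$ is the same expression in the variables $\tilde y,\tilde z$ obtained by dropping the remainder in (1.2). The two expressions in braces differ by at most
$$C(|y-\tilde y|\wedge1)+C(|\tilde y|\wedge1)(|z-\tilde z|\wedge1).$$
By (3.1) and independence, $\|\xi_j^0\|_2\le Cj^{-(1+\gamma)/2}+Cj^{-\gamma}$, which proves (3.4).

For sequences indexed by $j\in[J,2J)$ with $j\ge j_0$, we use the submultiplicative norm
$$|z|_J=\max_j|z_j|+\sum_j|z_{j+1}-z_j|.$$
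Write $W=\sum_lz^lZ_{-l}$, where $z^l_j=e^{il\omega}b_{j+l}/\sigma_j$. Let $A=|W|_J$, and let $A'$ be the norm of $W$ after its summand of largest norm has been deleted. Put $\mu=J^{1/\alpha-\beta}\le1$.

**Lemma 3.3.** $EA+EA'\le C\mu$ and $E\{\kappa_k(A)(1+A')\}\le Ck^{-\alpha}\mu$.

**Proof.** The real and imaginary parts of $\sigma_jW_j$ are stable with scale at most $C\mu$, and their increments in $j$ have scale at most $C\mu/J$. Hence $EA\le C\mu$. Also $\sum_l|z^l|_J^\alpha\le C\mu^\alpha$.

We use two facts from Ledoux and Talagrand (1991, Propositions 5.6 and 6.7). A symmetric $\alpha$-stable vector $X$ in a Banach space satisfies $P(\|X\|>y)\le C(E\|X\|/y)^\alpha$, where $C$ depends only on $\alpha$. A sum $X$ of independent symmetric vectors, each of norm at most $y$, satisfies $P(\|X\|>3y)\le4P(\|X\|>y)^2$.

The first fact gives $P(A>y)\le C(\mu/y)^\alpha$, so $E\kappa_k(A)\le C(\mu/k)^\alpha$. Let $\tilde W$ be the sum of those summands of $W$ whose norm is at most $y$. By symmetry, $P(|\tilde W|_J>y)\le2P(A>y)$. Unless two summands have norm above $y$, we have $A'\le|\tilde W|_J+y$. The second fact therefore gives
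$$P(A'>4y)\le C(\mu/y)^{2\alpha}.$$
As $\alpha>1$, it follows that $EA'\le C\mu$ and $E\{\kappa_k(A')A'\}\le k^{-\alpha}E(A')^{1+\alpha}\le Ck^{-\alpha}\mu$.

Finally, let $A^*$ be the norm of the deleted summand. By independence,
$$E\{\kappa_k(A^*)A'\}\le\sum_lE\kappa_k(|z^l|_J|Z|)\,E|W-z^lZ_{-l}|_J\le Ck^{-\alpha}\mu .$$
Since $A\le A^*+A'$, the lemma follows. ∎

**Lemma 3.4.** For every interval $I\subset[J,2J)$,
$$\Big\|\sum_{j\in I}\lambda_{k,j}\Big\|_2^2+\frac1\mu\Big\|\sum_{j\in I}\zeta_{k,j}\Big\|_2^2\le Ck^{-\alpha}J^{-\gamma}|I|\min(|I|,\delta_k^{-1}).$$

**Proof.** For any sequence $\Delta$, the trivial bound and summation by parts give
$$\Big|\sum_{j\in I}e^{ikj\omega}\Delta_j\Big|^2\le C|I|\min(|I|,\delta_k^{-1})\,|\Delta|_J\max_j|\Delta_j| .$$
So we need to bound the mean of $|\Delta|_J\max_j|\Delta_j|$. Put $X=|Z_0|J^{-\beta}$. For the monotone sequence $\Delta_j=f_k(U_j)$, Lemma 3.1 bounds this product by $C(X\wedge1)^2\kappa_k(1+X)$, whose mean is at most $Ck^{-\alpha}J^{-\gamma}$. This deals with $\lambda_k$.

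Since $P_0$ is a contraction, it remains to consider $\Delta_j=f_k(U_j+W_j)-f_k(U_j)-f_k(W_j)$. This is a second difference because $f_k(0)=0$. By Lemma 3.1(b),
$$\max_j|\Delta_j|\le C(X\wedge1)(A\wedge1)\kappa_k(1+X+A).\tag{3.5}$$

Call a sequence $y$ a *ray* if $y_{j+1}=s_jy_j$ with $0<s_j\le1$ and $\sum_j|\log s_j|\le C$. Both $U$ and every summand of $W$ are rays. Let $f$ be $f_k$ or one of its first partial derivatives, so that $f$, $\nabla f$ and $\mathcal Ef$ are bounded uniformly in $k$. For a ray $y$ and an arbitrary sequence $z$, passing through the point $s_j(y_j+z_j)$ gives
$$|f(y_{j+1}+z_{j+1})-f(y_j+z_j)|\le C|\log s_j|+C|z_{j+1}-s_jz_j| .$$
Hence $|f(y+z)|_J\le C(1+|z|_J)$, whatever the size of the ray.

If $X>1$, apply this to the three terms of $\Delta$, choosing as the ray either $U$ or the largest summand of $W$. If $X\le1$, apply it inside the representation
$$\Delta_j=U_j\int_0^1\{\partial_1f_k(W_j+tU_j)-\partial_1f_k(tU_j)\}\,dt,$$
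where $\partial_1$ is the derivative in the real direction. In both cases
$$|\Delta|_J\le C(X\wedge1)(1+A'+X\wedge A).\tag{3.6}$$
The product of (3.5) and (3.6) is at most
$$C\kappa_k(X)(A+A')+C(X\wedge1)^2(1+X)\,\kappa_k(A)(1+A').$$
Here $X$ is independent of $(A,A')$, and $E\{(X\wedge1)^2(1+X)\}\le CJ^{-\gamma}$ because $\alpha>1$. By Lemma 3.3 the mean of the product is at most $Ck^{-\alpha}J^{-\gamma}\mu$. ∎

Let the superscripts $<L$ and $\ge L$ denote the restriction of an array to those lags. Fix $\epsilon\in(0,1)$ with $(2-\gamma)\epsilon\le\beta-1/\alpha$. Summing Lemma 3.4 over the dyadic blocks, and using $1<\gamma<2$, we obtain
$$\|\lambda_k\|_*+\|\zeta_k\|_*\le Ck^{-\alpha/2}\delta_k^{\gamma/2-1},\tag{3.7}$$
$$\|\lambda_k^{\ge L}\|_*+\|\zeta_k^{\ge L}\|_*\le Ck^{-\alpha/2}(L^{1-\gamma}/\delta_k)^{1/2},\tag{3.8}$$
$$\|\zeta_k^{<L}\|_*\le Ck^{-\alpha/2}\min(L,\delta_k^{-1})^{(1-\epsilon)(1-\gamma/2)}.\tag{3.9}$$
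These hold for all $L>0$, and (3.9) also for $L=\infty$. When $\delta_k$ is very small we need a substitute for (3.8).

**Lemma 3.5.** For $k\ge3$ and $L>0$,
$$E|S(\lambda_k^{\ge L})|+E|\bar S(\lambda_k^{\ge L})|+E|S(\zeta_k^{\ge L})|\le CNk^{-\alpha}L^{1-\gamma}.$$

**Proof.** Lemma 3.1(c) and (3.1) give $E|\lambda_{k,j}|\le Ck^{-\alpha}j^{-\gamma}$, which handles the first two terms. Fix $t$ and put $Q_j=\sum_{l\ge j}b_le^{i(l\omega+\varphi)}Z_{t-l}$. For $j\ge j_0$,
$$(\lambda_{k,j}+\zeta_{k,j})^{(t-j)}=f_k(Q_j/\sigma_j)-f_k(Q_{j+1}/\sigma_{j+1})-d_j-d_j',$$
where
$$d_j=E\{f_k(Q_j/\sigma_j)\mid Q_{j+1}\}-f_k(Q_{j+1}/\sigma_j),\qquad d_j'=f_k(Q_{j+1}/\sigma_j)-f_k(Q_{j+1}/\sigma_{j+1}).$$
As $Z_{t-j}$ is symmetric, $2d_j$ is the conditional mean of a symmetric second difference. With $X=j^{-\beta}|Z_{t-j}|$, Lemma 3.1(b) gives
$$E|d_j|\le CE\{(X\wedge1)^2\kappa_k(1+X+|Q_{j+1}|)\}\le Ck^{-\alpha}j^{-\gamma}.$$
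The bound on $\mathcal Ef_k$ gives
$$E|d_j'|\le C\log(\sigma_{j+1}/\sigma_j)\,E\kappa_k(1+|Q_{j+1}|)\le Ck^{-\alpha}j^{-\gamma}.$$
The remaining terms telescope, and $E|f_k(Q_j/\sigma_j)|\le Ck^{-\alpha}j^{1-\gamma}$ by Lemma 3.1(c). Now sum over $j\ge L$ and then over $t$. ∎

We next sort the harmonics. For each $k$ choose an integer $l$ nearest to $k\theta$, and write $(k,l)=\nu(q,p)$ with $p,q$ coprime. Then $\nu$ and $q$ are odd, $\delta_q=|q\theta-p|$ and $\delta_k=\nu\delta_q$. Let $\mathcal K_q$ be the set of those $k$ which lead to the denominator $q$, and let
$$\mathcal Q=\{q\ge3\text{ odd}:\ |q\theta-p|<q^{-3}\text{ for some $p$ coprime to }q\}.$$
Call $k$ *resonant* if $k\in\mathcal K_q$ for some $q\in\mathcal Q$, and *regular* otherwise. For $q\in\mathcal Q$, the set $\mathcal K_q$ contains every $\nu q$ with $\nu\delta_q<1/2$.

Put $\ell_q=(Nq^{-\alpha})^{1/\gamma}$ and $N_q=q^\alpha\delta_q^{-\gamma}$. Then $\ell_q\delta_q=(N/N_q)^{1/\gamma}$ and
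$$Nv_q(N)=\begin{cases}(\ell_q/q)^2=N^{2/\gamma}q^{-2-2/\beta},&N\le N_q,\\ (q\delta_q)^{-2}N/N_q,&N\ge N_q.\end{cases}\tag{3.10}$$

**Lemma 3.6.** (a) The sum of $k^{-1-\alpha/2}\delta_k^{\gamma/2-1}$ over the regular $k$ is finite.

(b) If $q<q'$ lie in $\mathcal Q$, then $q'\ge1/(2\delta_q)>q^3/2$. In particular $q$, $1/(q\delta_q)$ and $N_q$ at least double from each element of $\mathcal Q$ to the next.

(c) $V(N)\le C\{1+\sum_{q\in\mathcal Q}v_q(N)\}$.

**Proof.** Since $\delta_{\nu q}=\nu\delta_q$ on $\mathcal K_q$, it suffices in (a) to sum over the denominators $q\notin\mathcal Q$ that occur. The term $q=1$ is finite. If $\delta_q\ge1/(2q)$, the term is at most $Cq^{-(\alpha+\gamma)/2}$, which is summable. The other $q$ are continued fraction denominators of $\theta$ by Legendre's theorem, and so grow geometrically. For them $\delta_q\ge q^{-3}$, so the term is at most $q^{(4-\alpha-3\gamma)/2}$, where the exponent is negative.

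For (b), note that $1\le|pq'-p'q|\le q'\delta_q+q\delta_{q'}\le q'\delta_q+1/2$. This also gives $1/(q\delta_q)\le q'$, whereas $1/(q'\delta_{q'})>q'^2$. Part (c) follows from (a) and the bound $v_{\nu q}(N)\le\nu^{-2-\alpha}v_q(N)$ on $\mathcal K_q$. ∎

The total resonant effect of an innovation of size $z\in\mathbb R$ is the odd function
$$\eta(z)=\sum_{q\in\mathcal Q}\sum_{k\in\mathcal K_q}e_k\sum_{j\ge j_0}f_k(b_jz/\sigma_j)\cos k(j\omega+\varphi).$$
Put $g_q(z)=q^{-1}\min\{(|z|/q)^{1/\beta},\delta_q^{-1}\}$ and $g=\sum_{q\in\mathcal Q}g_q$.

**Lemma 3.7.** (a) If $q\in\mathcal Q$ and $\sup_j|y_j|+\sum_j|y_{j+1}-y_j|\le1$, then
$$\sum_{k\in\mathcal K_q}|e_k|\Big|\sum_{j\ge j_0}y_jf_k(b_jz/\sigma_j)e^{ikj\omega}\Big|\le Cg_q(z).$$
The series defining $\eta$ converges absolutely, and $|\eta|\le Cg$.

(b) $E\{g(Z)^2I(|Z|^\alpha\le y)\}\le CV(y)$ for $1\le y\le\infty$.

(c) If $\psi_{n,s}$ are odd functions with $|\psi_{n,s}|\le g$, and at most $CN$ of them are nonzero, then $\sum_s\psi_{n,s}(Z_s)=O_p(a_N)$.

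**Proof.** By Lemma 3.1(c) and $2\beta>1$, we have $\sum_j|f_k(b_jz/\sigma_j)|\le C(|z|/k)^{1/\beta}$. By monotonicity and summation by parts, the inner sum in (a) is also at most $C/\delta_k$. Summing over $k=\nu q$ gives (a).

Each $g_q$ is the minimum of two quantities. By Lemma 3.6(b), one at least halves and the other at least doubles along $\mathcal Q$. Hence $g\le4\max_qg_q$, and $g^2\le16\sum_qg_q^2$. Since $E(|Z|\wedge s)^{2/\beta}\le Cs^{2/\beta-\alpha}$, we have $E\{g_q(Z)^2I(|Z|^\alpha\le y)\}\le Cv_q(y)$. This proves (b).

For (c), let $y\ge1$. With probability at least $1-C/y$, all the relevant $Z_s$ satisfy $|Z_s|^\alpha\le yN$. The correspondingly truncated sum has mean zero and variance at most $CNV(yN)\le Cya_N^2$. ∎

**Lemma 3.8.** Let $S_n=\sum_tw_tD(\varepsilon_t)$. Then $S_n=O_p(a_N)$. If $\mathcal B(\theta)=\infty$, then
$$S_n=\sum_sw_s\eta(Z_s)+o_p(a_N).$$
If $\mathcal B(\theta)<\infty$, the series $M$ converges in $L^2$ and $S_n=\sum_sw_sM^{(s)}+o_p(\sqrt N)$.

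**Proof.** Let $\lambda$ and $\zeta$ be the sums of $e_k\mathrm{Re}\,\lambda_k$ and $e_k\mathrm{Re}\,\zeta_k$ over the resonant $k$. Let $\xi$ collect the other terms on the right of (3.4). Lemma 3.4 with $|I|=1$ shows that the sums over $k$ converge absolutely in the norm $(\sum_j\|\cdot\|_2^2)^{1/2}$, so $S$ may be applied termwise. Since $D(\varepsilon_t)=\sum_jP_{t-j}D(\varepsilon_t)$,
$$S_n=S(\xi)+S(\lambda)+S(\zeta).$$
By (3.7) and Lemma 3.6(a), $\|\xi\|_*<\infty$. By Lemma 3.7, $\bar S(\lambda)=\sum_sw_s\eta(Z_s)=O_p(a_N)$.

Fix $\Lambda\ge1$. For $q\in\mathcal Q$ and $k\in\mathcal K_q$, split $\lambda_k$ and $\zeta_k$ at the lag $L_q=\Lambda\ell_q$.

*Lags $j\ge L_q$.* If $N_q\le N$, then (3.8) and Lemma 3.2 bound the $L^2$ norm of the contribution of $\mathcal K_q$ to each of $S(\lambda)$, $\bar S(\lambda)$ and $S(\zeta)$ by
$$C\sqrt N\,q^{-1-\alpha/2}(L_q^{1-\gamma}/\delta_q)^{1/2}\le Ca_N\{\Lambda(N/N_q)^{1/\gamma}\}^{(1-\gamma)/2}.$$
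If $N_q>N$, Lemma 3.5 bounds its $L^1$ norm by
$$CNq^{-1-\alpha}L_q^{1-\gamma}=C\Lambda^{1-\gamma}\ell_q/q,$$
and $\ell_q/q\le a_N$ by (3.10). Both families of bounds sum geometrically over $q$ by Lemma 3.6(b). These lags therefore contribute at most $C\Lambda^{(1-\gamma)/2}a_N$ in $L^1$.

*Lags $j<L_q$.* The sequence $(w_{s+j}-w_s)I(j<L_q)$ has supremum and variation at most $C\Lambda N^{1/\gamma-1}$. It vanishes for all $q$ when $s$ is outside a set of size $O(N)$. By Lemma 3.7(a) and (c), these lags contribute $o_p(a_N)$ to $S(\lambda)-\bar S(\lambda)$. Letting $n\to\infty$ and then $\Lambda\to\infty$, we conclude that
$$S(\lambda)=\bar S(\lambda)+o_p(a_N).$$
By (3.9), the part of $\zeta$ at these lags has $\|\cdot\|_*$-norm at most
$$C\sum_{q\in\mathcal Q}q^{-1-\alpha/2}\min(L_q,\delta_q^{-1})^{(1-\epsilon)(1-\gamma/2)}\le C\Lambda\sum_{q\in\mathcal Q}q^{-\epsilon}v_q(N)^{(1-\epsilon)/2}\le C\Lambda V(N)^{(1-\epsilon)/2}.$$

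If $\mathcal B(\theta)=\infty$, the last bound is $o\{V(N)^{1/2}\}$. Together with the estimate for the large lags, this gives $S(\zeta)=o_p(a_N)$. Also $S(\xi)=O_p(\sqrt N)=o_p(a_N)$, and the assertion follows.

If $\mathcal B(\theta)<\infty$, the same computation with $L=\infty$ in (3.9) gives $\|\zeta\|_*\le C\mathcal B(\theta)^{(1-\epsilon)/2}$. So Lemma 3.2 applies to $\xi+\zeta$. The partial sums of $\sum_j\lambda_j$ converge pointwise to $\eta(Z_0)$ and are dominated by $Cg(Z_0)\in L^2$. Hence $M$ converges in $L^2$, and the assertion follows because $a_N=O(\sqrt N)$. In both cases $S_n=O_p(a_N)$. ∎

To show that the resonances do not cancel, we use the following fact. For $u>0$,
$$\sum_\nu e_\nu e^{-\nu^2u}\cos\nu\phi\quad\text{has the same sign as }\cos\phi.\tag{3.11}$$
Indeed, on $|\phi|<\pi/2$ the series solves the heat equation with initial value 1 and boundary values 0, so it is positive there. It changes sign under $\phi\mapsto\phi+\pi$.

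**Lemma 3.9.** Suppose that $\mathcal Q$ is infinite, and let $z_q=(\sigma_\infty/b)N_q^{1/\alpha}$. There exists $y_0>1$ such that, for all large $q\in\mathcal Q$,
$$E\big[\min\{\eta(Z)^2,(q\delta_q)^{-2}\}\,I(y_0^{-\beta}\le Z/z_q\le y_0^\beta)\big]\ge C^{-1}v_q(\infty).$$

**Proof.** Write $q\theta=p\pm\delta_q$ and $\phi_q=\pm q\varphi$. Fix $y>0$ and put $z=z_qy^\beta$. Then
$$\cos\nu q(j\omega+\varphi)=\cos\nu(2\pi j\delta_q+\phi_q),\qquad \frac{b_jz}{\sigma_j}=q\Big(\frac y{j\delta_q}\Big)^\beta\frac{\sigma_\infty}{\sigma_j},\qquad qe_{\nu q}=(-1)^{(q-1)/2}e_\nu .$$
Let $q_+$ be the successor of $q$ in $\mathcal Q$. By Lemma 3.6(b),
$$q\delta_q\sum_{q'\ne q}g_{q'}(z)\le Cq^2\delta_q+Cy(q/q_+)^{1+1/\beta}\to0 .$$
So only $\mathcal K_q$ contributes to $q\delta_q\eta(z)$ in the limit. Its sums over $j$ are Riemann sums in $t=j\delta_q$. They are dominated by $C\min\{1,(y/t)^\beta/\nu\}^2$, whose integral is $Cy\nu^{-1/\beta}$. Lemma 3.1(a) and dominated convergence give
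$$(-1)^{(q-1)/2}q\delta_q\,\eta(z_qy^\beta)-H(y,\phi_q)\to0,\tag{3.12}$$
where $H$ is the continuous function
$$H(y,\phi)=y\sum_\nu e_\nu\int_0^\infty e^{-\nu^\alpha t^\gamma}\cos\nu(2\pi yt+\phi)\,dt .$$

For no $\phi$ does $H(\cdot,\phi)$ vanish identically. As $y\to0$,
$$H(y,\phi)/y\to\Gamma(1+1/\gamma)\sum_\nu e_\nu\nu^{-1/\beta}\cos\nu\phi .$$
Since $\nu^{-1/\beta}$ is a positive mixture of the functions $e^{-\nu^2u}$, (3.11) shows that this limit is nonzero when $\cos\phi\neq0$. When $\cos\phi=0$,
$$H(y,\phi)=\pm\frac{4y}\pi\sum_\nu\frac1\nu\int_0^\infty e^{-\nu^\alpha t^\gamma}\sin(2\pi\nu yt)\,dt ,$$
and each integral is positive, being the sine transform of a strictly decreasing positive function.

By compactness in $\phi$, there is a $y_0$ with $\inf_\phi\int_{1/y_0}^{y_0}\{H(y,\phi)^2\wedge1\}\,dy>0$. The density of $Z$ is at least $C^{-1}z^{-1-\alpha}$ for $z\ge1$. By (3.12) and bounded convergence, the expectation in the lemma is eventually at least $C^{-1}(q\delta_q)^{-2}/N_q=C^{-1}v_q(\infty)$. ∎

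**Lemma 3.10.** $R_n=\{2F'(0)N\}^{-1}\sum_tK_tD(\varepsilon_t)+o_p(r_n)$.

**Proof.** As in Peng and Yao (2004), we use the convexity argument of Pollard (1991), here at the scale $r=r_n$. Note that $r\to0$ and $Nr\to\infty$.

For $z\ne0$ write $|z-y|-|z|=-yD(z)+\psi(z,y)$. Here $\psi(z,y)=2|y-z|$ if $z$ lies between 0 and $y$, and $\psi(z,y)=0$ otherwise. For constants $y_t=O(r)$, the variables $\psi_t=\psi(\varepsilon_t,y_t)$ satisfy $E\psi_t=F'(0)y_t^2+o(r^2)$ and $E\psi_t^2=O(r^3)$.

The characteristic function of $(\varepsilon_0,\varepsilon_j)$ is
$$\exp\Big(-\sum_{l\ge0}|uc_l+vc_{l+j}|^\alpha-|v|^\alpha\sigma_j^\alpha\Big).$$
It tends to the product of the marginal ones, and for large $j$ it is at most $\exp\{-(|u|^\alpha+|v|^\alpha)/C\}$. So the joint density tends uniformly to the product of the marginal densities. Consequently $|\mathrm{cov}(\psi_t,\psi_{t+j})|\le r^4\pi_j$ for all large $j$, where $\pi_j\to0$. It follows that $\mathrm{var}(\sum_tK_t\psi_t)=o(N^2r^4)$.

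For $|u_t|\le1$ put
$$m_t=m(t/n)-m(x)-hm'(x)u_t=\tfrac12h^2m''(x)u_t^2+o(h^2),$$
which is $O(r)$ by (C3). For each fixed $(u,v)$, the preceding estimates give
$$\frac1{Nr^2}\sum_tK_t\{|\varepsilon_t+m_t-r(u+vu_t)|-|\varepsilon_t+m_t|\}
=F'(0)(u^2+\mu_2v^2)-\frac1{a_N}\sum_tK_t(u+vu_t)\{D(\varepsilon_t)+2F'(0)m_t\}+o_p(1).$$
The left side is convex in $(u,v)$, so the expansion holds uniformly on compact sets. The coefficients of the linear term are $O_p(1)$ by Lemma 3.8. Hence any minimiser of the left side is within $o_p(1)$ of the minimiser of the quadratic. Comparing first components proves the lemma. ∎

**Proof of Theorem 2.1.** (i) The $M^{(s)}$ are stationary, ergodic, square integrable martingale differences. Approximating $K^2$ by step functions and using the mean ergodic theorem, we get
$$N^{-1}\sum_s(K_sM^{(s)})^2\to EM^2\int K^2\quad\text{in }L^1 .$$
Also $N^{-1}E\max_s(K_sM^{(s)})^2\to0$. The normal limit follows from the martingale central limit theorem and Lemmas 3.8 and 3.10.

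It remains to show that $M\neq0$. Given $\mathcal F_{-1}$, the partial sum $\sum_{j\le J}P_0D(\varepsilon_j)$ with $J\ge j_0$ has the form $D(c_{j_0-1}Z_0+y)+\Psi_J(Z_0)$. Here $c_{j_0-1}\ne0$, $y$ does not depend on $J$, and $|\Psi_J''|\le C\sum_jc_j^2$. Along a subsequence of $J$, for almost every past, $\Psi_J(z)$ converges for almost every $z$. The bound on $\Psi_J''$ makes this convergence locally uniform. So $M$, as a function of $Z_0$, agrees almost everywhere with a continuous function plus a step of size 2. Therefore $EM^2>0$.

(ii) The upper bound follows from Lemmas 3.8 and 3.10. For the lower bound we may assume by (i) that $\mathcal B(\theta)=\infty$. As $\theta$ is irrational, Lemma 3.6(c) shows that $\mathcal Q$ is infinite and $\sum_{q\in\mathcal Q}v_q(\infty)=\infty$.

For large $q\in\mathcal Q$ let $n_q$ be the first $n$ with $nh_n\ge N_q$. At $n=n_q$ we have $N_q\le N\le CN_q$. By (3.10), $v_{q'}(N_q)=v_q(\infty)(q/q')^{2+2/\beta}$ for $q'>q$ in $\mathcal Q$. Hence
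$$V(N)\le CV(N_q)\le C\sum_{q'\in\mathcal Q,\ q'\le q}v_{q'}(\infty).$$
For $q'\le q$, (3.10) gives $(q'\delta_{q'})^{-2}\le a_N^2$. The ranges of $Z$ in Lemma 3.9 are disjoint for all large elements of $\mathcal Q$. Adding their contributions gives $E\min\{\eta(Z)^2,a_N^2\}\ge C^{-1}V(N)$ for large $q$, and so
$$\sum_sE\min\{K_s^2\eta(Z_s)^2/a_N^2,\,1\}\ge C^{-1}.$$
For independent symmetric summands, convergence of $a_N^{-1}\sum_sK_s\eta(Z_s)$ to zero in probability would force the left side to tend to zero. By Lemmas 3.8 and 3.10, $R_n/r_n$ does not tend to zero in probability along any subsequence of $(n_q)$. Since $V(N)\to\infty$, $\sqrt N R_n$ is not bounded in probability.

(iii) Now $\delta_q=0$, $q$ is the largest element of $\mathcal Q$, and $\mathcal K_q$ consists of all odd multiples of $q$. The other functions $g_{q'}$ are bounded, and $a_N\asymp N^{1/\gamma}$. Taking Riemann sums in $t=jz^{-1/\beta}$, dominated by means of Lemma 3.1(c), we get
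$$\lim_{z\to\infty}z^{-1/\beta}\eta(z)=\int_0^\infty\sum_\nu e_{\nu q}f_{\nu q}(bt^{-\beta}/\sigma_\infty)\cos(\nu q\varphi)\,dt .$$
By (3.2) and $\Psi(y/\sigma_\infty)=2F(y)-1$, this limit equals $c^*$. By (3.3) and (3.11), the integrand has the constant sign of $(-1)^{(q-1)/2}\cos q\varphi$. Hence $c^*\ne0$.

Thus $\eta(Z)$ is symmetric with $P\{|\eta(Z)|>y\}\sim C_\alpha|c^*|^\gamma y^{-\gamma}$. Consequently
$$1-Ee^{iu\eta(Z)}\sim(C_\alpha/C_\gamma)|c^*u|^\gamma\qquad(u\to0).$$
The characteristic function of $N^{-1/\gamma}\sum_sK_s\eta(Z_s)$ therefore tends to $\exp\{-(C_\alpha/C_\gamma)|c^*u|^\gamma\int K^\gamma\}$. Lemmas 3.8 and 3.10 complete the proof. ∎

**Proof of Corollary 2.2.** (i) If $\theta$ has even denominator $q$, then $\delta_k\ge1/q$ for all odd $k$. If $\tau(\theta)<\tau^*$, then $v_q(\infty)$ is bounded by a constant times a negative power of $q$, and Lemma 3.6 gives $\mathcal B(\theta)<\infty$. If $\tau(\theta)>\tau^*$, the terms of $\mathcal B(\theta)$ are unbounded. The function $\mathcal B$ is lower semicontinuous and is infinite at fractions with odd denominator, so $\{\mathcal B=\infty\}$ is a dense $G_\delta$.

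Let $t>1$. By the Jarník–Besicovitch theorem (Falconer, 1990, Theorem 10.3), the irrationals $\theta$ with $|q\theta-p|<q^{-t}$ for infinitely many reduced fractions $p/q$ form a set of dimension $2/(1+t)$. One of $p,q$ is odd, so each such $\theta$ satisfies $\tau(\theta)\ge t$ or $\tau(1/\theta)\ge t$. Inversion preserves dimension and $\tau$ has period 1. Hence $\{\tau\ge t\}$ has dimension at least $2/(1+t)$, and the same theorem with smaller exponents gives equality. It follows that $\{\mathcal B=\infty\}$ has dimension $2/(1+\tau^*)$, which is the stated value.

(ii) The function $\chi(t)=(t-1)/(\alpha+\gamma t)$ is increasing, with $\chi(\tau^*)=1/2$ and $\chi(\infty)=1/\gamma$. If $\delta_q=q^{-t}$, then $1/(q\delta_q)=N_q^{\chi(t)}$.

Let $t>\max\{\tau(\theta),\tau^*\}$. By (3.10), for all large $q\in\mathcal Q$,
$$Nv_q(N)\le N^{2\chi(t)}\min\{(N/N_q)^{2/\gamma-2\chi(t)},\,(N/N_q)^{1-2\chi(t)}\}.$$
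Lemma 3.6 gives $a_N=O(N^{\chi(t)})$. For $\tau(\theta)=\infty$ we use $a_N=O(N^{1/\gamma})$ instead. This proves the assertion for $s<\rho$.

If $\tau(\theta)\le\tau^*$, the assertion for $s>\rho$ follows from Theorem 2.1(ii) and $r_n\ge N^{-1/2}$. Otherwise let $\tau^*<t<\tau(\theta)$. Reducing the approximating fractions to lowest terms, we find infinitely many $q\in\mathcal Q$ with $\delta_q\le q^{-t}$. At the corresponding $n=n_q$ we have $a_N\ge1/(q\delta_q)\ge C^{-1}N^{\chi(t)}$, and $R_n/r_n$ does not tend to zero in probability along this subsequence. Letting $t\uparrow\tau(\theta)$ finishes the proof. ∎
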